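# Note on the Optimal Rate of Wide Range No-Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite repeated game with perfect monitoring and payoffs in $[0,1]$, and average regret and activity over the player's current randomization. For any countable family of no-regret tests, some strategy keeps the regret in the $i$th test at $O(\sqrt{n\ln(i+1)})$ at all times, where $n$ is the activity of that test alone. The implied constant depends only on the number of the player's actions. This removes the iterated logarithm from earlier bounds. We also find the best leading constant. For $N$ tests, the optimal worst-case coefficient of $\sqrt n$ is $(s+o(1))\sqrt{2\ln N}$ as $N\to\infty$, where $s$ is the largest standard deviation of the payoff difference between two tied best responses. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

Key Words: wide range no-regret, time selection, sleeping experts, rate of convergence.

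## 1 Introduction

This note asks how fast a player can pass a wide range of no-regret tests. A test, in the sense of Lehrer (2003), selects some periods and proposes alternative actions for them. Lehrer shows that one strategy passes almost every test drawn from a given distribution. Building on Fudenberg and Levine (1999), Noguchi (2003) shows that a weighted form of conditional smooth fictitious play passes any countable family. Both theorems judge each test on its own *clock*, the number $n$ of periods in which it has been active, and conclude that its regret is $o(n)$. If the player faced a single test, regret of order $\sqrt n$ would be easy to guarantee. The question is whether all the tests can have this guarantee together.

Rates have been studied under the names of time selection, sleeping experts and multi-group regret (see Blum and Mansour (2007)). Gaillard et al. (2014), Luo and Schapire (2015), and Koolen and van Erven (2015) obtain bounds that adapt to each clock and depend only logarithmically on the number of tests. Their bounds adapt to finer quantities as well, but each contains an iterated logarithm, so none gives $O(\sqrt n)$. Sun et al. (2026) improve a factor $\ln\ln T$ to its square root, where $T$ is calendar time. The iterated logarithm is known to be removable if the bound is stated in $T$ instead of $n$ (Orabona and Pál (2016), Orabona (2026)). Such a bound says little about a test that is seldom active.

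We show that the iterated logarithm is unnecessary on the tests' own clocks, and we determine the leading constant. Payoffs lie in $[0,1]$, and regrets and clocks are averaged over the player's current randomization. Give the $i$th test prior weight $P_i$. For every $\varepsilon\in(0,1]$ there is a strategy such that, at every history and for every $i$,
$$\text{regret in test } i\ \le\ (1+\varepsilon)\sqrt{2n_i\,\big(\ln(1/P_i)+c\big)}.$$
The constant $c$ depends only on $\varepsilon$ if activeness does not depend on the player's current action (Theorem 1). In general it also depends on the number of actions (Theorem 2). Both theorems allow an arbitrary distribution over tests, as Lehrer does. Theorem 3 gives the best leading constant in each finite game. In matching pennies with $N$ tests, the optimal rate is $(1+o(1))\sqrt{2n\ln N}$. This is twice the classical $\sqrt{(n/2)\ln N}$ for $N$ always active experts and a known horizon (Cesa-Bianchi et al. (1997)).

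The iterated logarithm arises because clocks of different sizes need different learning rates, and the usual methods divide one unit of prior weight among all the rates. We give each block of rates a unit of its own and prevent weight from moving between blocks. The starting point is Noguchi's use of separate statistics to protect rarely active classes. His single weighted fixed point becomes a system with one balance condition for each block. Our strategies are not forms of fictitious play.

Several ingredients are borrowed. Linear multiplicative updates come from Cesa-Bianchi et al. (2007). Protecting a baseline at small cost is due to Even-Dar et al. (2008); see also Sani et al. (2014). Kapralov and Panigrahy (2011) chain such protections across time scales. The use of stationary distributions in Theorem 1 follows Blum and Mansour (2007) and Gordon et al. (2008). The lower bound iterates the averaging argument of Cover (1965).

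Section 2 sets out the model and the bookkeeping. Section 3 contains the results, and Section 4 concludes. Two auxiliary propositions are proved in the appendices.

## 2 The Model

### 2.1 The basic model

In each period a player and an opponent simultaneously choose actions from finite sets $A$ and $Y$, and both actions are observed. The player's payoff $u(a,y)\in[0,1]$ is extended linearly to mixed actions. Put
$$d_{ab}(y):=u(b,y)-u(a,y).$$
Let $H$ be the set of finite histories $h_T=(a_1,y_1,\dots,a_T,y_T)$. Strategies are maps $\sigma:H\to\Delta(A)$ and $\rho:H\to\Delta(Y)$.

### 2.2 No-regret tests and their clocks

A *test* consists of a replacing scheme $g:H\times A\to A$ and an activeness function $I:H\times A\to\{0,1\}$. Following Noguchi, we call $I$ *uncalibrated* if it does not depend on its second argument. Along a history, write
$$I_t(a):=I(h_{t-1},a),\qquad g_t(a):=g(h_{t-1},a),\qquad d_t(a):=d_{a,g_t(a)}(y_t),$$
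and let $r_t(p):=\sum_a p[a]I_t(a)d_t(a)$ for $p\in\Delta(A)$.

Let $p_t:=\sigma(h_{t-1})$. The *regret* and the *clock* of the test are
$$R_T:=\sum_{t\le T}r_t(p_t),\qquad n_T:=\sum_{t\le T}\sum_a p_t[a]I_t(a).$$
Note that $|R_T|\le n_T$. If $I$ is uncalibrated, $n_T$ is the number of active periods. We also use
$$V_T:=\sum_{t\le T}\sum_a p_t[a]I_t(a)d_t(a)^2,\qquad \Lambda_T:=\sum_{t\le T}\sum_a p_t[a]I_t(a)\big(1-u(g_t(a),y_t)\big).$$
Thus $\Lambda_T$ is the loss of the alternative in active periods.

Let $\Omega$ be the set of all tests, with the product $\sigma$-field, and fix a probability measure $P$ on it, the *prior*. The letter $Q$ denotes any probability measure on $\Omega$ with finite relative entropy $\mathrm{KL}(Q\|P)$. We write $R_T(Q):=\int R_T\,dQ$, and likewise for other quantities. If $Q$ is the point mass at a test of prior weight $P_i$, then $\mathrm{KL}(Q\|P)=\ln(1/P_i)$.

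### 2.3 Banks

Fix $\varepsilon\in(0,1]$ and $\kappa\ge1$. Define
$$\tau:=\varepsilon/2,\qquad \theta:=1+\tau,\qquad D:=\lceil 3\kappa/\tau^3\rceil,\qquad L(Q):=\mathrm{KL}(Q\|P)+\ln(71\kappa/\varepsilon^3).$$
For $j=0,1,2,\dots$, define the *rate* $\eta_j:=\theta^{-j}$ and the numbers
$$\beta_j:=e^{-\theta\eta_j^2/2}\sinh\eta_j,\qquad \delta_j:=1-e^{-\theta\eta_j^2/2}\cosh\eta_j .$$

A *bank strategy* runs $D$ copies of a procedure, indexed by $\ell=0,\dots,D-1$, on the actual history. Each copy proposes a mixed action, and the player uses the average of the proposals.

In copy $\ell$, *bank* $k=0,1,\dots$ consists of the indices $j\ge0$ with $\ell+(k-1)D<j\le\ell+kD$. It opens in the first period $t\ge1/\eta$, where $\eta$ is its largest rate. So in each period the open banks are $0,\dots,K-1$ for some finite $K\ge1$.

In bank $k$ every test holds an *account* $w_j$ for each index $j$ of the bank, and one *guard* $v_k$. All start at $1/(D+1)$. Put
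$$b_k:=\sum_{j\text{ in bank }k}\beta_jw_j,\qquad \zeta_k:=\frac{\tau\,\eta_{\ell+kD}}{3\kappa}.$$
After the copy has proposed $p$ and observed $y_t$, each open bank assigns each test three *charges* $x_k,c_k,z_k$, and updates
$$w_j\leftarrow w_j(1+\beta_jx_k-\delta_jc_k),\qquad v_k\leftarrow v_k\,e^{\zeta_kz_k}.$$

We call the strategy *balanced* if the following hold in every copy and period, for every $y_t$ and every $k<K$. Accounts and guards are evaluated before the update.

**Condition (A1)** $x_0=r_t(p)$, $x_{k+1}=x_k-z_k$, $|x_k|\le c_k\le1$, $|z_k|\le1$, and $|x_K|\le1$.

**Condition (A2)** $\int(b_kx_k+\zeta_kv_kz_k)\,dP=0$.

**Condition (A3)** $\int\zeta_kv_kz_k^2\,dP\le\kappa\int b_kc_k\,dP$.

Here $x_k$ is the part of the regret that reaches bank $k$. The guard absorbs $z_k$ and passes the rest to slower banks. Condition (A2) balances each bank separately to first order. Condition (A3) makes the accounts pay for the second-order growth of the guards. As a result, the total absorbed by a guard has a bound that does not grow with the test's clock.

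Finally, take the bank $k$ that contains $j$ and sum each of
$$x_k\qquad\text{and}\qquad x_k-\eta_j^{-1}\ln(1+\beta_jx_k-\delta_jc_k)$$
over the periods up to $T$ in which that bank is open. Let $X_{j,T}$ and $E_{j,T}$ be the averages of these two sums over the copies.

## 3 The Rate of Wide Range No-Regret

### 3.1 Tests with uncalibrated activeness functions

We first record what balance implies.

**Proposition 1** *(a) A balanced bank strategy satisfies, for all $h_T$, $j$ and $Q$,*
$$R_T(Q)\le X_{j,T}(Q)+\frac{\tau L(Q)+1}{\eta_j},\qquad X_{j,T}(Q)\le\frac{L(Q)-1}{\eta_j}+E_{j,T}(Q).\tag{1}$$
*In particular,*
$$R_T(Q)\le\frac{\theta L(Q)}{\eta_j}+E_{j,T}(Q).\tag{2}$$

*(b) Let $x=\sum_a\mu_ad_a$ and $c=\sum_a\mu_a\le1$, where $\mu_a\ge0$ and $|d_a|\le1$. Then*
$$x-\eta_j^{-1}\ln(1+\beta_jx-\delta_jc)\le\frac{\eta_j}{2}\sum_a\mu_a\big(\tau+\min\{1,d_a^2+\eta_j\}\big).$$

**Proof.** See Appendix A. ■

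Inequality (2) holds for all rates at once, with no cost for choosing among them. It remains to construct balanced strategies. For uncalibrated activeness functions, successive averaging is enough.

**Theorem 1** *Let $\varepsilon\in(0,1]$, and let $P$ be concentrated on tests with uncalibrated activeness functions. There is a strategy such that, for all $h_T$ and $Q$, with $L=\mathrm{KL}(Q\|P)+\ln(71/\varepsilon^3)$,*
$$R_T(Q)\le(1+\varepsilon)\sqrt{2\,n_T(Q)\,L}\qquad\text{and}\qquad R_T(Q)\le7\sqrt{\Lambda_T(Q)\,L}+6L .$$

**Proof.** Take $\kappa=1$. Only tests with uncalibrated activeness functions need be considered.

<u>Step 1</u>: Fix a copy and a period. For each test, let $I$ be its current activeness, and let $\Gamma$ be the stochastic matrix that sends $a$ to $g_t(a)$. Let $M_K$ be the identity matrix. For $k=K-1,\dots,0$, define
$$M_k:=\frac{\int I\,(b_k\Gamma+\zeta_kv_kM_{k+1})\,dP}{\int I\,(b_k+\zeta_kv_k)\,dP},$$
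with $M_k:=M_{k+1}$ if the denominator vanishes. These matrices are stochastic and are known before the period is played. The copy proposes a stationary distribution $p$ of $M_0$.

<u>Step 2</u>: For a stochastic matrix $M$, put $U(M):=u(pM,y_t)\in[0,1]$. Define
$$x_k:=I\,\big(U(\Gamma)-U(M_k)\big),\qquad c_k:=|x_k|,\qquad z_k:=I\Delta_k,$$
where $\Delta_k:=U(M_{k+1})-U(M_k)$. Since $pM_0=p$, we have $x_0=r_t(p)$, and (A1) follows. Condition (A2) follows by applying the linear map $U$ to the definition of $M_k$. The number $\Delta_k$ is common to all tests and $|\Delta_k|\le1$, so (A2) gives
$$\int\zeta_kv_kz_k^2\,dP\le|\Delta_k|\int\zeta_kv_kI\,dP=\Big|\int b_kx_k\,dP\Big|\le\int b_kc_k\,dP .$$
This is (A3).

<u>Step 3</u>: Apply Proposition 1(b) with a single term, $\mu=|x_k|$ and $d=\pm1$. Each summand of $E_{j,T}$ is then at most $\theta\eta_j|x_k|/2\le\theta\eta_jI/2$. Writing $n=n_T(Q)$, we obtain from (2)
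$$R_T(Q)\le\theta\Big(\frac L{\eta_j}+\frac{\eta_jn}2\Big)\quad\text{for all }j.\tag{3}$$
If $n\le2L$, then $R_T(Q)\le n\le\sqrt{2nL}$. Otherwise $\eta^*:=\sqrt{2L/n}<1$, and some $\eta_j$ lies in $[\eta^*,\theta\eta^*)$. For this $j$, the right side of (3) is at most
$$\frac{\theta^2+1}{2}\sqrt{2nL}\le(1+\varepsilon)\sqrt{2nL}.$$

<u>Step 4</u>: Since $-x_k\le I(1-U(\Gamma))$, we have $|x_k|\le x_k+2I(1-U(\Gamma))$. Write $X=X_{j,T}(Q)$ and $\Lambda=\Lambda_T(Q)$. The loss of the alternative is linear in the mixed action, so
$$E_{j,T}(Q)\le\frac{\theta\eta_j}{2}(X+2\Lambda).$$
Recall that $\theta\le3/2$. For $\eta_j\le2/3$, the second inequality in (1) therefore gives $X\le2(L-1)/\eta_j+3\eta_j\Lambda$. The first then gives
$$R_T(Q)\le\frac{5L}{2\eta_j}+3\eta_j\Lambda .$$
Take the largest $\eta_j$ not exceeding $\min\{2/3,\sqrt{L/\Lambda}\}$. The right side is then at most $\frac{15}4\big(\frac32L+\sqrt{L\Lambda}\big)+3\sqrt{L\Lambda}$, which proves the second bound. ■

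**Remark 1** The proof also applies to activeness levels in $[0,1]$, and to an opponent who chooses arbitrary payoff vectors in $[0,1]^A$. It therefore covers time selection functions and sleeping experts. For fixed $\varepsilon$, period $t$ requires $O(\ln(t+1))$ accounts per test and a bounded number of stationary distributions.

### 3.2 Arbitrary no-regret tests

Now let activeness depend on the current action. The clock then depends on the final proposal, so an intermediate average may create much more regret than that clock can pay for. We instead divide the probability of each action among the banks.

Regard $A$ as the vertex set of a directed graph. A nonnegative function on the edges is a *circulation* if inflow equals outflow at every vertex. Products of functions on the edges are taken pointwise.

**Proposition 2** *Let $\mathcal E\subset A\times A$, and let $B_k$ and $Z_k$, $0\le k<K$, be positive functions on $\mathcal E$. There exist $p\in\Delta(A)$ and functions $m_0\ge m_1\ge\dots\ge m_K\ge0$ on $\mathcal E$, with $m_0(a,b)=p[a]$, such that for every $k<K$:*

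*(a) $F_k:=B_km_k+Z_k(m_k-m_{k+1})$ is a circulation;*

*(b) $\sum_{\mathcal E}Z_k(m_k-m_{k+1})\le|A|\sum_{\mathcal E}B_km_k$.*

**Proof.** See Appendix B. ■

**Theorem 2** *Let $\varepsilon\in(0,1]$, and let $P$ be any prior. There is a strategy such that, for all $h_T$ and $Q$, with $L=\mathrm{KL}(Q\|P)+\ln(71|A|/\varepsilon^3)$,*
$$R_T(Q)\le(1+\varepsilon)\sqrt{2\,n_T(Q)\,L}.$$
*The same strategy satisfies, for every $j$,*
$$R_T(Q)\le\frac{\theta L}{\eta_j}+\frac{\eta_j}2\big(V_T(Q)+(\tau+\eta_j)\,n_T(Q)\big).\tag{4}$$

**Proof.** Take $\kappa=|A|$.

<u>Step 1</u>: Fix a copy and a period. Let $\Omega_{ab}$ be the set of tests with $I_t(a)=1$ and $g_t(a)=b$. Let $\mathcal E$ consist of the pairs with $P(\Omega_{ab})>0$, and put
$$B_k(a,b):=\int_{\Omega_{ab}}b_k\,dP,\qquad Z_k(a,b):=\int_{\Omega_{ab}}\zeta_kv_k\,dP .$$
Take $p$ and $m_0,\dots,m_K$ from Proposition 2, and set $m_k(a,b):=p[a]$ outside $\mathcal E$. The copy proposes $p$. The charges are
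$$x_k:=\sum_aI_t(a)\,m_k(a,g_t(a))\,d_t(a),\qquad c_k:=\sum_aI_t(a)\,m_k(a,g_t(a)),\qquad z_k:=x_k-x_{k+1}.$$

<u>Step 2</u>: We have $x_0=r_t(p)$, $|x_k|\le c_k\le1$, and $|z_k|\le c_k-c_{k+1}\le1$. Hence (A1) holds. The integral in (A2) equals
$$\sum_{(a,b)\in\mathcal E}F_k(a,b)\big(u(b,y_t)-u(a,y_t)\big),$$
which is zero because $F_k$ is a circulation. Since $z_k^2\le c_k-c_{k+1}$,
$$\int\zeta_kv_kz_k^2\,dP\le\sum_{\mathcal E}Z_k(m_k-m_{k+1})\le|A|\sum_{\mathcal E}B_km_k=|A|\int b_kc_k\,dP .$$
This is (A3).

<u>Step 3</u>: Apply Proposition 1(b) with $\mu_a=I_t(a)m_k(a,g_t(a))\le I_t(a)p[a]$. Summing over periods and averaging over copies gives
$$E_{j,T}\le\frac{\eta_j}2\big(\tau n_T+\min\{n_T,\ V_T+\eta_jn_T\}\big).$$
By (2), both (3) and (4) hold. Step 3 of the proof of Theorem 1 now gives the first bound. ■

We next pass to realized payoffs. Let $\hat R_T:=\sum_{t\le T}I_t(a_t)d_t(a_t)$ and $\hat n_T:=\sum_{t\le T}I_t(a_t)$.

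**Corollary 1** *Let $\{(g_i,I_i)\}_{i\ge1}$ be a countable family of tests, and put $L_i:=\ln(71|A|\,i(i+1))$. There is a strategy such that, for every test $i$, $R_T\le\sqrt{8L_in_T}$ at every history. Against every $\rho$ and at every bounded stopping time $T$, it satisfies*
$$\mathbb E\,\hat R_T\le\sqrt{8L_i\,\mathbb E\,\hat n_T}.$$
*Moreover, $\limsup_T\hat R_T/\hat n_T\le0$ almost surely on the event $\hat n_T\to\infty$.*

**Proof.** Apply Theorem 2 with $\varepsilon=1$ and weights $1/(i(i+1))$. The processes $\hat R_T-R_T$ and $\hat n_T-n_T$ are martingales with bounded increments. Optional stopping and Jensen's inequality give the second claim.

The predictable quadratic variation of each martingale is at most $n_T$. Almost surely, therefore, both converge if $n_T$ stays bounded, and both are $o(n_T)$ otherwise. The last claim follows. ■

**Remark 2** The rate $O(\sqrt n)$ cannot hold almost surely for realized regret. Consider matching pennies, where $A=Y=\{0,1\}$ and $u(a,y)$ is $1$ if $a=y$ and $0$ otherwise. Let the opponent toss a fair coin, and take the two always active tests with constant replacing schemes. Under any strategy, their realized regrets can be represented as two independent simple random walks, one of which is advanced in each period. By the two-dimensional law of the iterated logarithm (Finkelstein (1971)), there are almost surely infinitely many $n$ for which both walks exceed $\frac12\sqrt{n\ln\ln n}$ after $n$ steps. One of them takes its $n$th step by period $2n$.

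### 3.3 The best constant in each game

Define $s\ge0$ by
$$s^2:=\max\Big\{\sum_y\pi[y]\,d_{ab}(y)^2\ :\ \pi\in\Delta(Y),\ a\text{ and }b\text{ are best responses to }\pi\Big\}.$$
For such $\pi,a,b$, the mean of $d_{ab}$ is zero, so $s$ is a standard deviation.

Let $C_N$ be the infimum of the numbers $C\ge0$ with the following property: every family of $N$ tests admits a strategy and a constant $c$ such that $R_T\le C\sqrt{n_T}+c$ for all its tests and all histories.

**Theorem 3** *Fix the stage game and $\varepsilon\in(0,1)$.*

*(a) There is a constant $c$ with the following property. For every countable family of tests with positive weights $P_i$ summing to one, some strategy satisfies, for every test $i$ and every history,*
$$R_T\le(s+\varepsilon)\sqrt{2n_TL_i}+cL_i,\qquad\text{where }L_i:=c+\ln(1/P_i).$$

*(b) Suppose $s>0$. For all large $N$ there is a family of $N$ tests, with constant replacing schemes and with activeness determined by the opponent's past actions, such that the following holds. For every strategy there are a fixed sequence of opposing actions and a test with $n_T\to\infty$ and*
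$$\limsup_{T\to\infty}\frac{\mathbb E\,R_T}{\sqrt{n_T}}\ge(1-\varepsilon)\,s\sqrt{2\ln N}.$$

*Consequently, $C_N/\sqrt{2\ln N}\to s$ as $N\to\infty$.*

**Proof.** Steps 1 and 2 prove (a), and Steps 3 to 5 prove (b).

<u>Step 1</u>: Fix $a$ and $b$. Suppose $\pi\in\mathbb R^Y_+$ satisfies $\pi\cdot d_{ab}\ge0$ and $\pi\cdot d_{ab'}\le0$ for all $b'$. Then $\pi\cdot(d_{ab}^2-s^2)\le0$ by the definition of $s$. By Farkas' lemma there are $\gamma\ge0$ and $\gamma_{abb'}\ge0$ such that
$$d_{ab}(y)^2\le s^2-\gamma\,d_{ab}(y)+\sum_{b'}\gamma_{abb'}\,d_{ab'}(y)\quad\text{for all }y.\tag{5}$$
Raising $\gamma$ and $\gamma_{abb}$ equally preserves (5), so one $\gamma$ serves all pairs $(a,b)$.

Attach $|A|^3$ auxiliary tests to test $i$. The one indexed by $(a,b,b')$ proposes $b'$. It is active when the current action is $a$ and test $i$ is active and proposes $b$. Divide the weight $P_i$ equally among test $i$ and its auxiliary tests.

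Choose $\tau\le1/2$ so that $\bar s:=\sqrt{s^2+\tau}$ satisfies $(1+\tau)\bar s\le s+\varepsilon$. Apply Theorem 2 to the enlarged family, with $2\tau$ in place of $\varepsilon$. For test $i$ and its auxiliary tests, the bounds hold with $L=\ln(1/P_i)+c_0$. Here and in Step 2, constants depend only on the game and $\varepsilon$.

<u>Step 2</u>: Write $n=n_T$ for the clock of test $i$. We may assume $R_T>0$. Each auxiliary test has clock at most $n$, and hence regret at most $\sqrt{8nL}$. Summing (5) with the weights $p_t[a]I_t(a)$ and $b=g_t(a)$ gives
$$V_T\le s^2n+c_1\sqrt{nL}.$$
Put $\eta^*:=\sqrt{2L/(\bar s^2n)}$. If $\eta^*>1$, then $R_T\le n\le2L/\tau$. Otherwise choose $\eta_j\in[\eta^*,\theta\eta^*)$. By (4),
$$R_T\le\frac{\theta L}{\eta_j}+\frac{\eta_j\bar s^2n}2+\frac{\eta_j^2n}2+\frac{c_1\eta_j\sqrt{nL}}2\le\theta\bar s\sqrt{2nL}+\frac{\theta^2L}\tau+\frac{c_1\theta L}{\sqrt{2\tau}} .$$
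This proves (a).

<u>Step 3</u>: Let $\pi,a,b$ attain $s$. Fix $J$ with $2^{-J}\le\varepsilon/2$, and put $C:=\sqrt{2\ln N}$. The family has $J$ *anchors*, which propose $a$, and $N-J$ *challengers*, which propose $b$.

Since $s>0$, the set $Y$ has at least two elements. Fix $y^*\in Y$, and divide time into rounds of $N+1$ periods. No test is active in the first $N$ periods of a round. Test $i$ is active in the last period exactly when the opponent played $y^*$ in the $i$th. The opponent can thus choose the set of active tests freely, and we count only the last periods of rounds from now on.

Against a fixed sequence of opposing actions, the clocks are not random. The distribution $\bar p_t$ of $a_t$ depends only on the earlier terms of the sequence. We build the sequence adaptively from these distributions. In the rest of the proof, regret means expected regret.

<u>Step 4</u>: A *stage* uses one anchor, $M$ challengers, a length $m$, and a level $\xi>0$. Each challenger in turn is active for a block of $m$ periods, together with the anchor and no other test. For the opposing actions in a block, put
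$$S:=\sum_td_{ab}(y_t),\qquad G:=\sum_t\big(u(\bar p_t,y_t)-u(a,y_t)\big),\qquad \omega:=s\sqrt m .$$
The challenger's regret in the block is $S-G$, and the anchor's is $-G$. If the $y_t$ are drawn independently from $\pi$, then $G$ has nonpositive mean, because $a$ is a best response to $\pi$. Let $\alpha$ be the probability that $S\ge(\xi+1)\omega$ under these draws.

If some sequence has $S\ge(\xi+1)\omega$ and $G\le\omega$, the opponent plays it, and we say that the challenger *survives*. Its regret in the block is at least $\xi\omega$, and the anchor's is at least $-\omega$. Otherwise $G>\omega$ on an event of probability $\alpha$. Some sequence then has $G\le-\alpha\omega$, and the opponent plays that one.

With $M'$ survivors, the anchor's regret in the stage is at least $\omega(M\alpha-2M')$. Suppose that
$$\alpha\ge(C+2)/\sqrt M.\tag{6}$$
Then either $M'>\sqrt M$, or the anchor incurs regret at least $sC\sqrt{Mm}$ in its $Mm$ active periods.

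<u>Step 5</u>: A *run* has at most $J$ stages and a parameter $n$, a large multiple of $2^J$. The first stage uses all the challengers, and each later stage uses the survivors of the previous one. Stage $j$ uses the $j$th anchor and
$$m_j:=2^{-j}n,\qquad \xi_j:=(1-\varepsilon/2)\,2^{-j/2}C .$$
The run stops early if the second alternative of Step 4 occurs. By induction, stage $j$ begins with $M\ge(N-J)^{2^{1-j}}$ challengers, provided that (6) held in the earlier stages.

We check (6) for such $M$. Its right side is at most $N^{-2^{-j}+o(1)}$ as $N\to\infty$. As $n\to\infty$, the central limit theorem shows that $\alpha$ tends to the standard normal tail at $\xi_j+1$. This tail is $N^{-(1-\varepsilon/2)^22^{-j}+o(1)}$. Thus (6) holds in all stages if $N$ is large and $n$ is large given $N$.

If the run does not stop early, some challenger survives every stage. It is active at most $n$ times in the run and incurs regret at least
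$$\sum_{j=1}^J\xi_j\,s\sqrt{m_j}=(1-\varepsilon/2)(1-2^{-J})\,sC\sqrt n\ge(1-\varepsilon)\,sC\sqrt n .$$
In either case, some test is active $n'\ge2^{-J}n$ times in the run and incurs regret at least $(1-\varepsilon)sC\sqrt{n'}$ there.

Concatenate runs, with $n$ growing so fast that the total length of the earlier runs is $o(\sqrt n)$. One of the $N$ tests has the property just stated in infinitely many runs. This proves (b).

The limit of $C_N/\sqrt{2\ln N}$ follows from (b) and from (a) with $P_i=1/N$. ■

In matching pennies $s=1$. Hence the factor $2$ under the square root in Theorems 1 and 2 cannot be reduced.

## 4 Conclusion

With regret and activity averaged over the player's current randomization, any countable family of tests can be passed at the rate $O(\sqrt n)$, each test on its own clock. For large families, the best leading constant is determined by the payoff variability between tied best responses. An iterated logarithm remains unavoidable for realized payoffs, where it comes from the player's own randomization.

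The strategy of Theorem 1 is explicit, whereas that of Theorem 2 rests on a fixed point theorem. We have not shown that the latter can be computed efficiently. Nor do we know whether some form of conditional smooth fictitious play attains these bounds.

## Appendix A

**Proof of Proposition 1.**

<u>Step 1</u>: Omit the index $j$. For $|d|\le1$,
$$1+\beta d-\delta=e^{-\theta\eta^2/2}(\cosh\eta+d\sinh\eta)>0 .$$
When $|x|\le c\le1$, the factor $1+\beta x-\delta c$ is a convex combination of $1$ and such a number. So accounts stay positive. Since $\cosh\eta\le e^{\eta^2/2}$, and $\sinh\eta\le\frac32\eta$ for $\eta\le1$,
$$\frac\delta\beta=\frac{e^{\theta\eta^2/2}-\cosh\eta}{\sinh\eta}\ge\frac{\tau\eta^2/2}{3\eta/2}=\frac{\tau\eta}3 .$$
Therefore $\kappa\zeta_k\beta_j\le\delta_j$ for every index $j$ of bank $k$.

<u>Step 2</u>: The total $\int(v_k+\sum_jw_j)\,dP$ of bank $k$ is at most $1$ when the bank opens. Use $e^z\le1+z+z^2$ for $|z|\le1$, then (A2) and (A3). The increase of the total in one period is at most
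$$\int\Big(b_kx_k+\zeta_kv_kz_k+\zeta_k^2v_kz_k^2-c_k\sum_j\delta_jw_j\Big)dP\le\int c_k\sum_j(\kappa\zeta_k\beta_j-\delta_j)w_j\,dP\le0 .$$
So the total never exceeds $1$.

If $f>0$ and $\int f\,dP\le1$, Jensen's inequality gives $\int\ln f\,dQ\le\mathrm{KL}(Q\|P)$. Write $L=L(Q)$. Since $D+1\le26\kappa/\varepsilon^3$ and $26e<71$, we have $\mathrm{KL}(Q\|P)+\ln(D+1)\le L-1$. Taking $f=w_j$ and $f=v_k$ yields
$$\int\sum_t\ln(1+\beta_jx_k-\delta_jc_k)\,dQ\le L-1,\qquad \int\sum_tz_k\,dQ\le\frac{L}{\zeta_k},\tag{7}$$
where the sums run over the periods up to $T$ in which the bank is open. Averaging the first inequality over the copies gives the second inequality in (1).

<u>Step 3</u>: Fix $j$ and a copy $\ell$, and let $k$ be the bank that contains $j$. Once this bank is open, (A1) gives $r_t(p)=z_0+\dots+z_{k-1}+x_k$. Before it opens, $r_t(p)=z_0+\dots+z_{K-1}+x_K$ with $K\le k$ and $x_K\le1$. There are fewer than $1/\eta_j$ such early periods. By (7),
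$$\int\sum_{t\le T}r_t(p)\,dQ\le\int\sum_tx_k\,dQ+\frac1{\eta_j}+L\sum_{k'<k}\frac1{\zeta_{k'}} .$$

The banks $k'<k$ are those with $\ell+k'D<j$. As $\ell$ and $k'$ vary, $\ell+k'D$ takes each of the values $0,\dots,j-1$ exactly once. So the average of the last sum over the copies is
$$\frac{3\kappa}{D\tau}\sum_{j'<j}\theta^{j'}\le\frac{3\kappa\,\theta^j}{D\tau^2}\le\frac\tau{\eta_j}.$$
Since $r_t$ is linear, the average of the left side is $R_T(Q)$. This proves the first inequality in (1), and (2) follows by addition.

<u>Step 4</u>: For (b), let $f(\eta):=\ln(\cosh\eta+d\sinh\eta)$. Then $f(0)=0$, $f'(0)=d$, and for $\eta\ge0$,
$$f''(\eta)=\frac{1-d^2}{(\cosh\eta+d\sinh\eta)^2}\ge(1-d^2)e^{-2\eta}\ge(1-d^2)(1-2\eta).$$
Integrating twice, we find for $\eta\le1$ that
$$\ln(1+\beta d-\delta)\ge\eta d-\frac{\eta^2}2\Big(\tau+d^2+\frac{2\eta}3(1-d^2)\Big)\ge\eta d-\frac{\eta^2}2\big(\tau+\min\{1,d^2+\eta\}\big).$$
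Concavity of the logarithm gives $\ln(1+\beta x-\delta c)\ge\sum_a\mu_a\ln(1+\beta d_a-\delta)$, and (b) follows. ■

## Appendix B

We use the equilibrium theorem of Debreu (1952) in the following form. A game with finitely many players has a pure Nash equilibrium if its strategy sets are nonempty compact convex polyhedra, and each player's cost is jointly continuous and convex in that player's own strategy.

For a function $F$ on $\mathcal E$, let $\partial F(a)$ be the inflow minus the outflow at $a$.

**Proof of Proposition 2.**

<u>Step 1</u>: Consider an auxiliary game. Player $k\in\{0,\dots,K-1\}$ chooses $\varphi_k\in[0,1]^{\mathcal E}$, and one further player chooses $p\in\Delta(A)$. Put
$$m_0(a,b):=p[a],\qquad m_{k+1}:=(1-\varphi_k)m_k,\qquad F_k:=(B_k+Z_k\varphi_k)m_k .$$
The cost of player $k$ is
$$\|\partial F_k\|_1+\frac2{|A|}\sum_{\mathcal E}Z_k\varphi_km_k ,$$
and the cost of the last player is $\|\partial\sum_kF_k\|_1$. Each $F_k$ is affine in $\varphi_k$ and linear in $p$, so an equilibrium exists. Fix one.

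<u>Step 2</u>: Player $k$ could choose $\varphi_k=0$, at cost $\|\partial(B_km_k)\|_1\le2\sum_{\mathcal E}B_km_k$. This gives (b).

We can write $\sum_kF_k(a,b)=p[a]\,q(a,b)$, where $q\ge0$ does not depend on $p$. The last player could obtain cost zero by choosing a stationary distribution of the continuous-time Markov chain with rates $q$. Hence $\sum_kF_k$ is a circulation.

<u>Step 3</u>: Suppose that (a) fails, and let $k$ be the smallest index with $\partial F_k\ne0$. The values of $\partial F_k$ sum to zero, so $\partial F_k(a_0)>0$ for some $a_0$. Let $A_0$ be the set of vertices reachable from $a_0$, including $a_0$ itself, along edges with $m_{k+1}>0$.

On those edges $\varphi_k<1$ and $Z_km_k>0$, so player $k$ can raise $F_k$ there. Suppose that some $a_1\in A_0$ had $\partial F_k(a_1)<0$. Raising $F_k$ by a small amount $\Delta$ along a simple path from $a_0$ to $a_1$ would lower $\|\partial F_k\|_1$ by $2\Delta$. It would raise the other term of the cost by at most $2\Delta(|A|-1)/|A|$. This contradicts equilibrium. Therefore $\partial F_k\ge0$ on $A_0$, and $F_k$ has positive net inflow into $A_0$.

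By the definition of $A_0$, $m_{k+1}$ vanishes on every edge that leaves $A_0$. So does $F_{k'}$ for each $k'>k$, and hence $F_{k'}$ has nonnegative net inflow into $A_0$. Each $F_{k'}$ with $k'<k$ is a circulation. Thus $\sum_{k'}F_{k'}$ has positive net inflow into $A_0$, contrary to Step 2. ■

## References

Blum, A., Y. Mansour, 2007. From External to Internal Regret. J. Mach. Learn. Res. 8, 1307-1324.

Cesa-Bianchi, N., Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, M. K. Warmuth, 1997. How to Use Expert Advice. J. ACM 44, 427-485.

Cesa-Bianchi, N., Y. Mansour, G. Stoltz, 2007. Improved Second-Order Bounds for Prediction with Expert Advice. Mach. Learn. 66, 321-352.

Cover, T. M., 1965. Behavior of Sequential Predictors of Binary Sequences. Trans. Fourth Prague Conf. on Information Theory, 263-272.

Debreu, G., 1952. A Social Equilibrium Existence Theorem. Proc. Natl. Acad. Sci. 38, 886-893.

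Even-Dar, E., M. Kearns, Y. Mansour, J. Wortman, 2008. Regret to the Best vs. Regret to the Average. Mach. Learn. 72, 21-37.

Finkelstein, H., 1971. The Law of the Iterated Logarithm for Empirical Distributions. Ann. Math. Statist. 42, 607-615.

Fudenberg, D., D. K. Levine, 1999. Conditional Universal Consistency. Games and Econ. Behav. 29, 104-130.

Gaillard, P., G. Stoltz, T. van Erven, 2014. A Second-Order Bound with Excess Losses. Proc. COLT.

Gordon, G. J., A. Greenwald, C. Marks, 2008. No-Regret Learning in Convex Games. Proc. ICML.

Kapralov, M., R. Panigrahy, 2011. Prediction Strategies without Loss. Proc. NIPS.

Koolen, W. M., T. van Erven, 2015. Second-Order Quantile Methods for Experts and Combinatorial Games. Proc. COLT.

Lehrer, E., 2003. A Wide Range No-Regret Theorem. Games and Econ. Behav. 42, 101-115.

Luo, H., R. E. Schapire, 2015. Achieving All with No Parameters: AdaNormalHedge. Proc. COLT.

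Noguchi, Y., 2003. Note on Wide Range No-Regret. Mimeo., Hitotsubashi Univ.

Orabona, F., 2026. A Note on How to Remove the $\ln\ln T$ Term from the Squint Bound. arXiv:2604.26926.

Orabona, F., D. Pál, 2016. Coin Betting and Parameter-Free Online Learning. Proc. NIPS.

Sani, A., G. Neu, A. Lazaric, 2014. Exploiting Easy Data in Online Optimization. Proc. NIPS.

Sun, H., E. Chzhen, L. Ganassali, G. Stoltz, 2026. A General Condition for Fast Rates in Multi-Group Learning. arXiv:2610.26198.
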